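# Recovering Light Tails from Halfspace Depths: A Codimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether fast decay of the halfspace depth forces a distribution on $\mathbb R^d$ to have a light-tailed marginal. The answer depends on the codimension of the subspaces on which the decay is observed. In codimension zero it is positive. In codimension one, exponential decay forces some marginal to have a divergent logarithmic integral, and this threshold is exact. In codimension two or more nothing follows: for $d\ge3$, the depth can decay arbitrarily fast along every line while all marginals are regularly varying. The implication is restored, with an optimal exponent, when the tails transversal to the subspace are uniformly polynomial. An empirical minimal halfspace then estimates the light direction. These results lead to a certified version of the tail diagnostic of Singha, Kratz and Vadlamani.

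## 1 Introduction

The halfspace depth of Tukey (1975) orders the points of $\mathbb R^d$ from the centre of a distribution outwards, and its small values describe the extremes. Its basic properties can be found in Donoho and Gasko (1992) and Rousseeuw and Ruts (1999).

Several results derive the decay of the depth from the tails of the distribution. For heavy tails, Einmahl et al. (2015) and He and Einmahl (2017) obtain polynomial decay under multivariate regular variation (MRV), when the limit measure charges every halfspace. For log-concave laws, Brazitikos and Chasapis (2025) and Giannopoulos and Pafis (2026) give sharp comparisons with the Cramér transform.

For an arbitrary law, Singha, Kratz and Vadlamani (2025), cited below as [SKV], show in their Theorem 2.5 that
$$
\lambda(x):=\liminf_{t\to\infty}\frac1t\log\frac1{HD(tx)}\ \ge\ \mu(x):=\sup\{\langle w,x\rangle:\ \mathbb E e^{\langle w,X\rangle}<\infty\}. \tag{1}
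$$
A light marginal of unknown direction is therefore visible along some coordinate axis. Their Algorithm 1 reads this backwards, and takes a light depth plot as evidence for a light marginal.

We ask whether this inference is valid: **does a light depth imply a light marginal?** The difficulty is that the halfspace realising the depth at $tx$ may turn as $t$ grows, whereas a marginal has a fixed direction. The MRV and log-concave results assume the type of every marginal from the start. Work on recovering regular variation from projections (Basrak et al., 2002; Hult and Lindskog, 2006) also starts from fixed directions. We know of no earlier answer.

Our main result, Theorem 2.2, answers the question for every dimension and codimension. Theorem 2.4 shows that the inference fails for $d\ge 3$ even for smooth MRV laws and for $s$-concave laws. Theorem 2.7 gives a condition under which it holds, and Corollary 2.8 reverses (1) with an optimal constant.

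The positive results combine the centerpoint theorem with a dyadic Cauchy-sequence argument for the normals of nearly minimal halfspaces. Arguments of the latter kind appear in Hyers (1941) and in Raghunathan's (1979) proof of the multiplicative ergodic theorem. The logarithmic integral and the transform $\kappa$ below are familiar from the theory of quasi-analytic classes (Koosis, 1988; Bonet et al., 1992), although we use no result of that theory.

*Notation.* Throughout, $d\ge2$ and $X$ has law $\mathbb P$ on $\mathbb R^d$. A marginal is a variable $\langle u,X\rangle$ with $u\in S^{d-1}$, and
$$\psi_u(t)=-\log\mathbb P(\langle u,X\rangle\ge t)\in[0,\infty].$$
The law is symmetric if $X$ and $-X$ have the same distribution. Subspaces and hyperplanes are linear unless called affine. A projector onto a subspace $F$ is a linear map $\pi:\mathbb R^d\to F$ that is the identity on $F$. We write $\varepsilon$ for a fair random sign, independent of everything else. Constants $c,C$ may change from line to line.

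*Structure of the paper.* Section 2 contains the population results and Section 3 their sample versions. Section 4 applies them to the diagnostic of [SKV]. Proofs are in Section 5, and the results they quote are stated in the Appendix.

## 2 Halfspace depth and marginal tails

The depth $HD(x)=HD(x,\mathbb P)$ is the infimum of $\mathbb P(H)$ over closed halfspaces $H\ni x$. By separation,
$$
HD(x)\le \mathbb P(X\notin K)\quad\text{if $K$ is convex, open or closed, and }x\notin K. \tag{2}
$$

**Definition 2.1.** The depth *decays exponentially* on a subspace $F$ if $HD(x)\le Ce^{-c\|x\|}$ on $F$, where $c,C>0$ may depend on $F$. It *decays rapidly* on $F$ if $HD(x)=O(\|x\|^{-p})$ on $F$ for every $p$.

Let $\Psi$ be the class of nondecreasing unbounded functions $\psi:[1,\infty)\to[0,\infty)$. For $\psi\in\Psi$, a law is *$\psi$-heavy* if $\psi_u(t)\le\psi(t)$ for every $u\in S^{d-1}$ and all $t\ge t_0(u)$.

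**Theorem 2.2.**

*(i) Codimension zero. If the depth decays exponentially on $\mathbb R^d$, then $\mathbb Ee^{c\|X\|}<\infty$ for some $c>0$.*

*(ii) Codimension one. Suppose that the depth decays exponentially on every hyperplane, or that $\mathbb P$ is symmetric and the depth decays exponentially on one hyperplane. Then*
$$
\int_1^\infty\frac{\psi_u(t)}{t^2}\,dt=\infty\qquad\text{for some }u\in S^{d-1}. \tag{3}
$$
*Conversely, if $\psi\in\Psi$ and $\int_1^\infty\psi(t)t^{-2}dt=\infty$, there is a symmetric $\psi$-heavy law whose depth decays exponentially on every hyperplane.*

*(iii) Codimension at least two. If $d\ge3$, then for every $\psi\in\Psi$ there is a symmetric $\psi$-heavy law whose depth decays exponentially on every subspace of dimension at most $d-2$.*

**Remark 2.3.** Lines fall under (ii) in the plane and under (iii) in all higher dimensions. Thus a planar law with exponential depth on every line can have all its marginal tails above $e^{-t/\log t}$, but not above $e^{-t/\log^2t}$.

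Informally, a needle-shaped depth region can turn only by an angle of order $\psi(r)r^{-2}dr$ between scales $r$ and $r+dr$. To turn faster it must become two-dimensional for a while. Every hyperplane detects this, but a subspace of codimension two can miss it.

Faster decay of the depth does not repair case (iii), and neither do the usual regularity assumptions.

**Theorem 2.4.** *Let $d\ge3$, $\alpha>0$, $\psi\in\Psi$, and let $g:[0,\infty)\to(0,1]$ be nonincreasing. Each class below contains a symmetric law such that, for every affine subspace $F$ of dimension at most $d-2$,*
$$HD(x)\le g(\|x\|)\quad\text{for all }x\in F\text{ outside a bounded set.}$$

*(a) The $\psi$-heavy laws.*

*(b) The MRV laws of index $\alpha$ with a positive $C^\infty$ density, all of whose marginals have regularly varying tails of index $\alpha$.*

*(c) The laws with density proportional to $\varphi^{-(d+\alpha)}$, with $\varphi$ convex, such that $ct^{-3(d+\alpha)}\le\mathbb P(\langle u,X\rangle\ge t)\le Ct^{-\alpha}$ for every $u\in S^{d-1}$ and $t\ge t_0(u)$.*

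The laws in (c) are $(-1/\alpha)$-concave in the sense of Borell (1975). So the failure occurs among $s$-concave laws for every $s<0$. The theorem also shows that the lower bound of [SKV, Theorem 2.4] needs its hypothesis to hold uniformly over directions.

*Uniformly heavy transversal tails:* The same uniformity, imposed only orthogonally to $F$, restores the implication. Let $F$ be a subspace with $0<\dim F<d$, and let $Z$ be the orthogonal projection of $X$ onto $F^\perp$. Consider nondecreasing functions $\omega:[1,\infty)\to[0,\infty)$ and $\tau:[0,\infty)\to(0,\infty)$ such that

- **(H1)** $\mathbb P(\langle u,X\rangle\ge r)\ge e^{-\omega(r)}$ for all unit vectors $u\in F^\perp$ and $r\ge1$;
- **(H2)** $HD(y)<e^{-s}/(2d+2)$ for all $s\ge0$ and $y\in F$ with $\|y\|\ge\tau(s)$.

Exponential decay on $F$ corresponds to $\tau(s)=C(1+s)$.

**Theorem 2.5.** *Assume (H1) and (H2), and suppose that*
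$$\kappa(r):=r\int_r^\infty\frac{\tau(\omega(\rho))}{\rho^2}\,d\rho<\infty .$$
*Then there is a projector $\pi$ onto $F$ such that, for all $r\ge1$,*
$$
\mathbb P\big(\|\pi X\|\ge17\sqrt d\,\kappa(r),\ \|Z\|\le r\big)\le d\,e^{-\omega(r)}. \tag{4}
$$
*In particular,*
$$
\mathbb P\big(\|\pi X\|\ge17\sqrt d\,\kappa(r)\big)\le(d+1)\,\mathbb P(\|Z\|\ge r). \tag{5}
$$

**Example 2.6.** For exponential decay in the plane, (5) is optimal up to constants for every symmetric law of $Z$ to which it applies. Let $Z$ be real and symmetric, put $\omega(r)=-\log\mathbb P(Z\ge r)$, and suppose that $a(r)=\int_{\max(r,1)}^\infty\omega(\rho)\rho^{-2}d\rho$ is finite. Take $X=(Z,Za(|Z|))$ and let $F$ be the vertical axis.

If $r\ge1$ and $|Z|\le r$, then $X$ lies in the strip $\{(z,y):|y-a(r)z|\le\omega(r)\}$. For $s\ge\omega(1)$, let $r$ be the largest number with $\omega(r)\le s$, which exists by left continuity. Then (2) gives $HD((0,y))\le\mathbb P(|Z|>r)\le2e^{-s}$ for $|y|>s$.

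So the depth decays exponentially on $F$, and $\kappa(r)$ is of order $ra(r)$. On the other hand $a(r)\to0$, so every projector onto $F$ satisfies $\|\pi X\|\ge|Z|a(|Z|)$ when $|Z|$ is large.

For polynomial transversal tails, the depth on $F$ controls the hidden light marginals more precisely.

**Theorem 2.7.** *Suppose that, for some $0<\alpha\le\beta<\infty$, as $r\to\infty$,*
$$
r^{-\beta+o(1)}\le\inf_{u\in F^\perp\cap S^{d-1}}\mathbb P(\langle u,X\rangle\ge r)\le\mathbb P(\|Z\|\ge r)\le r^{-\alpha+o(1)}. \tag{6}
$$
*Then the depth decays rapidly on $F$ if and only if $\pi X$ has moments of all orders for some projector $\pi$ onto $F$. This projector is unique.*

*In that case, let $v\in F$ be a unit vector and put $\Delta_v(t)=\sup\{HD(y):y\in F,\ \langle v,y\rangle\ge t\}$. For every $0<\theta<\alpha/\beta$ and all large $t$,*
$$
\Delta_v(t+1)\le\mathbb P(\langle v,\pi X\rangle\ge t+1)\le\Delta_v(t)^{\theta}. \tag{7}
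$$

**Corollary 2.8.** *Let $F=\mathbb Rx$ with $\|x\|=1$. If (6) holds and the depth decays rapidly on $F$, then*
$$\mu(x)\le\lambda(x)\le\frac\beta\alpha\,\mu(x).$$
*In particular, (1) is an equality when $\alpha=\beta$.*

**Example 2.9.** In both parts, $d=2$ and $F$ is the vertical axis.

**(a) The factor $\beta/\alpha$ is attained.** Let $\mathbb P(Z\ge r)=r^{-\alpha}/2$ and $\mathbb P(Z\le-r)=r^{-\beta}/2$ for $r\ge1$, and take $X=(Z,\varepsilon\log|Z|)$. Then $\mathbb Ee^{\langle w,X\rangle}$ is finite exactly when $w_1=0$ and $|w_2|<\alpha$, so $\mu(e_2)=\alpha$.

Unless $Z<-r$, the point $X$ lies in the convex set $\{|y|\le\log r+1+z/r\}$. By (2), $HD(\pm te_2)\le Ce^{-\beta t}$. Hence $\lambda(e_2)=\beta$.

**(b) Decay on a half-line is not enough.** Let $R$ be Pareto with index $\alpha$ on $[r_0,\infty)$, where $r_0$ is large. Let $X$ equal $(R,R/\log R)$ or $-(R,R/\log\log\log R)$, each with probability $1/2$. Every marginal has a regularly varying right tail of index $\alpha$.

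For large $t$, the halfplane $\{y\ge t+z/\log t\}$ misses the first branch, and meets the second only where $R>\exp(e^t)$. If $x_2>0$, it contains $2tx/x_2$ for large $t$. The depth therefore decays doubly exponentially along every ray of the open upper halfplane.

One case remains: a single hyperplane, without symmetry. Under a moment assumption, the threshold is then a functional square root of the logarithm.

**Theorem 2.10.** *Let $\psi\in\Psi$ be slowly varying, with $\psi\ge1$ and $\psi(t)/\sqrt t$ nonincreasing. The following are equivalent.*

*(i) Some $\psi$-heavy law has a finite moment of positive order and a depth that decays exponentially on a hyperplane.*

*(ii) $\displaystyle\liminf_{t\to\infty}\psi(\psi(t))/\log t>0$.*

Condition (ii) fails for every power of $\log t$. It holds for $\psi(t)=\exp\sqrt{1+\log t}$, whose logarithmic integral converges. Symmetry therefore cannot be dropped from the one-hyperplane part of Theorem 2.2(ii).

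## 3 Empirical halfspace depth

Let $X_1,X_2,\dots$ be i.i.d. with law $\mathbb P$, and let $\mathbb P_n$ be the empirical measure. Algorithm 1 of [SKV] plots
$$y_n=\frac1{t_n}\log\frac1{HD(t_nx,\mathbb P_n)}.$$
No choice of the sequence $t_n\to\infty$ protects it against the laws of Theorem 2.4.

**Proposition 3.1.** *Let $\mathbb P$ be a law from Theorem 2.4 with $g(t)=e^{-t^2}$, and let $\|x\|=1$. Almost surely, $y_n\to\infty$ for every sequence $t_n\to\infty$, including data-dependent ones.*

Under (6), in contrast, the computation of the depth also locates the light marginal.

**Theorem 3.2.** *In the setting of Corollary 2.8, write the projector of Theorem 2.7 as $\pi=\langle w_*,\cdot\rangle x$. Let $t_n\to\infty$ be deterministic, and suppose that $\gamma_n=HD(t_nx)$ satisfies $n\gamma_n/\log n\to\infty$. Let $\widehat H_n$ be any closed halfspace with $t_nx$ on its boundary that attains $HD(t_nx,\mathbb P_n)$.*

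*Almost surely, for large $n$ we have $\widehat H_n=\{y:\langle\widehat w_n,y\rangle\ge t_n\}$ with $\langle\widehat w_n,x\rangle=1$, and*
$$\|\widehat w_n-w_*\|\le\gamma_n^{1/\beta-o(1)}.$$

**Remark 3.3.** For $\gamma_n=n^{-1+o(1)}$ the rate is $n^{-1/\beta+o(1)}$. No independence between $\pi X$ and $Z$ is needed.

No estimator has a uniformly better exponent. Let $Z$ be symmetric with $\mathbb P(|Z|>r)=r^{-\beta}$ for $r\ge1$, and let $\delta=(2n)^{-1/\beta}$. The vectors $(Z,\delta Z)$ and $(Z,\delta Z\mathbf 1_{\{|Z|\le1/\delta\}})$ both satisfy $\|\pi X\|\le1$, and their vectors $w_*$ are $\delta$ apart. Their samples of size $n$ coincide with probability at least $1/2$.

## 4 A certified HD-tool

Condition (6) can itself be read from depth plots along axes, provided that they are also drawn for sub-vectors. For $J\subset\{1,\dots,d\}$, let $X^J$ consist of the coordinates $X^{(j)}$, $j\in J$. Call an axis *light* for $X^J$ if the depth of $X^J$ decays rapidly on it. Call it *heavy* if that depth is bounded below by a negative power of $t$ at both ends.

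**Corollary 4.1.** *Suppose that $X$ has a finite moment of positive order.*

*(i) If axis $i$ is light for $X^J$ and every axis of $X^{J\setminus\{i\}}$ is heavy, then exactly one combination $X^{(i)}+\sum_{j\in J\setminus\{i\}}w_jX^{(j)}$ has moments of all orders. If the decay on axis $i$ is exponential, its absolute value has an exponential moment.*

*(ii) If every axis of every sub-vector is light or heavy, then $X$ has a marginal with moments of all orders if and only if $X$ has a light axis.*

This gives the following procedure.

1. Draw the plots of [SKV] at both ends of each axis.
2. While some axis is light, delete that coordinate and redraw the plots for the remaining vector.
3. If a coordinate was deleted and all remaining axes, if any, are heavy, conclude that a light marginal exists.
4. If a remaining axis is neither light nor heavy, draw no conclusion.

The guarantee concerns the limiting behaviour of the plots. It is not a finite-sample test.

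## 5 Proofs

### 5.1 Proofs of Section 2

#### 5.1.1 Three lemmas

**Lemma 5.1.** *Let $G$ be nonempty, closed and convex, and let $0<\eta\le1$. If $HD<\eta/(d+1)$ on $G$, then some closed halfspace $H\supset G$ has $\mathbb P(H)<\eta$.*

*Proof.* By (A1), the set $D=\{HD\ge\eta/(d+1)\}$ is nonempty, compact and convex. It is disjoint from $G$, so some closed halfspace $H\supset G$ is disjoint from $D$.

Suppose that $\mathbb P(H)\ge\eta$, and take a point of depth at least $1/(d+1)$ for $\mathbb P(\cdot\mid H)$. This point lies in $H$ by (2), and its depth for $\mathbb P$ is at least $\eta/(d+1)$. This contradicts $H\cap D=\emptyset$. □

In the next two lemmas, (H1) holds and $v\in F$ is a unit vector.

**Lemma 5.2.** *Let $t>0$ and $0<\eta\le e^{-\omega(1)}$. If $HD<\eta/(d+1)$ on $G=\{y\in F:\langle v,y\rangle\ge t\}$, then $\mathbb P(\langle w,X\rangle\ge t)<\eta$ for some $w\in v+F^\perp$.*

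*Proof.* Lemma 5.1 gives $H=\{\langle p,\cdot\rangle\ge b\}\supset G$ with $\mathbb P(H)<\eta$. Since $\langle p,\cdot\rangle$ is bounded below on $G$, we have $p\in av+F^\perp$ with $a\ge0$, and $b\le at$. If $a=0$, then (H1) gives $\mathbb P(H)\ge e^{-\omega(1)}\ge\eta$, which is false. Hence $a>0$, and $w=p/a$ works. □

**Lemma 5.3.** *Let $w\in v+F^\perp$, $w'\in-v+F^\perp$, $t,t'>0$ and $r\ge1$. If*
$$\mathbb P(\langle w,X\rangle\ge t)+\mathbb P(\langle w',X\rangle\ge t')<e^{-\omega(r)},$$
*then $\|w+w'\|\le(t+t')/r$.*

*Proof.* We have $w+w'\in F^\perp$ and $\mathbb P(\langle w+w',X\rangle\ge t+t')<e^{-\omega(r)}$. If $r\|w+w'\|>t+t'$, this contradicts (H1). □

#### 5.1.2 Proof of Theorem 2.5

Put $t_r=\tau(\omega(r))$, so that $t_r\le\kappa(r)=o(r)$. Fix a unit vector $v\in F$. By (H2) and Lemma 5.2, for each $r\ge1$ there are $w_r^\pm\in\pm v+F^\perp$ with
$$\mathbb P(\langle w_r^\pm,X\rangle\ge t_r)<\tfrac12e^{-\omega(r)}.$$
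For $r\le r'\le2r$, Lemma 5.3 gives $\|w_r^++w_r^-\|\le2t_r/r$ and $\|w_{r'}^\pm+w_r^\mp\|\le2t_{2r}/r$. Therefore
$$\|w_{r'}^\pm-w_r^\pm\|\le\frac{4t_{2r}}r\le16\int_{2r}^{4r}\frac{t_\rho}{\rho^2}\,d\rho .$$
Summing over dyadic intervals gives $\|w_{r'}^\pm-w_r^\pm\|\le16\kappa(r)/r$ for all $r'\ge r$. Both families thus converge, and their limits are opposite because $t_r/r\to0$. So there is $w\in v+F^\perp$ with
$$\|\pm w-w_r^\pm\|\le16\kappa(r)/r .$$
These differences lie in $F^\perp$. Hence, on $\{\|Z\|\le r\}$, we have $|\langle w,X\rangle|<t_r+16\kappa(r)\le17\kappa(r)$ outside an event of probability at most $e^{-\omega(r)}$.

Apply this to each vector $v_i$ of an orthonormal basis of $F$, obtaining $w_i$. Then $\pi=\sum_i\langle w_i,\cdot\rangle v_i$ is a projector onto $F$ and satisfies (4). Inequality (5) follows because $e^{-\omega(r)}\le\mathbb P(\|Z\|\ge r)$. □

We record one more fact. For any projector $\pi$ onto $F$ and any unit $v\in F$, the vector $\pi^Tv\in v+F^\perp$ has norm at least one. Normalising it gives $u'\in S^{d-1}$ with
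$$
\mathbb P(\|\pi X\|\ge t)\ge e^{-\psi_{u'}(t)},\qquad t>0. \tag{8}
$$

#### 5.1.3 Proof of Theorem 2.2

For (i), apply Lemma 5.1 to the halfspaces $\{\langle\pm e_i,\cdot\rangle\ge t\}$. It shows that their probabilities are $O(e^{-ct})$. Part (iii) is contained in Theorem 2.4(a), proved below.

We prove (ii) in three steps. In the first two we assume, for a contradiction, that the integral in (3) is finite for every $u$.

*Step 1: every hyperplane.* Put $\Omega(r)=\psi_{e_1}(r)+\log r$. For any hyperplane $F=u^\perp$, Theorem 2.5 applies with $\omega=\Omega+\psi_u+\psi_{-u}$ and $\tau(s)=C(1+s)$. Since $\kappa(r)=o(r)$, it gives a projector $\pi$ such that, for every $\delta>0$ and all large $r$,
$$\mathbb P(\|\pi X\|\ge\delta r,\ \|X\|\le r)\le d\,e^{-\Omega(r)}.$$
Choose a second hyperplane $F'$ containing the line $\ker\pi$, and let $\pi'$ be the projector obtained for $F'$. It is the identity on $\ker\pi$, so $\max(\|\pi x\|,\|\pi'x\|)\ge c\|x\|$ for all $x$. Taking $\delta=c/2$ gives
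$$\mathbb P(r/2\le\|X\|\le r)\le2d\,e^{-\Omega(r)}$$
for large $r$. Summing this bound at $2r,4r,\dots$ yields
$$0<e^{-\psi_{e_1}(r)}\le\mathbb P(\|X\|\ge r)\le\frac{2d}r\,e^{-\psi_{e_1}(r)},$$
which is impossible for large $r$.

*Step 2: one hyperplane, symmetric law.* Let $F=u^\perp$ and $\omega=\psi_u=\psi_{-u}$. Then $\omega\ge\log2$ and $\omega\to\infty$. Put $\kappa_0(r)=r\int_r^\infty\omega(\rho)\rho^{-2}d\rho$, so that $\omega\le\kappa_0$ and $\kappa_0(r)=o(r)$.

Theorem 2.5 applies with $\kappa\le C\kappa_0$. By (5) and (8), there are $K>0$ and a unit vector $u'$ such that, for large $r$,
$$\psi_{u'}(K\kappa_0(r))\ge\omega(r)-\log(2d+2)\ge\omega(r)/2 .$$
Also $\psi_{u'}(t)/t\le\int_t^\infty\psi_{u'}(\rho)\rho^{-2}d\rho\to0$. Hence $\omega=o(\kappa_0)$.

The function $\kappa_0$ is locally Lipschitz, and $r\kappa_0'=\kappa_0-\omega\ge\kappa_0/2$ for almost all large $r$. For such $r$,
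$$\frac{d}{dr}\log\frac r{\kappa_0}=\frac{\omega}{r\kappa_0}\le\frac{2\omega\kappa_0'}{\kappa_0^2}\le\frac{4\,\psi_{u'}(K\kappa_0)\,\kappa_0'}{\kappa_0^2}.$$
The substitution $t=K\kappa_0(r)$ shows that the right side is integrable at infinity. This contradicts $r/\kappa_0(r)\to\infty$.

*Step 3: the construction.* Let $E$ be standard exponential, and put $Q(s)=\inf\{t\ge1:\psi(t)>s+1\}$. This function is finite, nondecreasing and at least one. Moreover,
$$
s\ge\psi(t)-1\ \Rightarrow\ Q(s)\ge t,\qquad s<\psi(t)-1\ \Rightarrow\ Q(s)\le t. \tag{9}
$$
By Fubini's theorem, $\int_0^\infty ds/Q(s)\ge\int_1^\infty(\psi(t)-1)t^{-2}dt=\infty$. So $L(s)=1+\int_0^sd\sigma/Q(\sigma)$ is concave and increases to infinity. Define
$$v(s)=\big(L(s)^{-j/(3d)}\big)_{j=0}^{d-1},\qquad R(s)=Q(s)L(s)^{1/3},\qquad X=\varepsilon R(E)v(E).$$

Fix $u\in S^{d-1}$. Then $\langle u,v(s)\rangle$ is a nonzero polynomial of degree less than $d$ in $L(s)^{-1/(3d)}$, and this variable tends to zero. Hence
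$$
|\langle u,v(s)\rangle|\ge L(s)^{-1/3}\quad\text{for large }s. \tag{10}
$$
By (9), $\mathbb P(\langle u,X\rangle\ge t)\ge\frac12\mathbb P(E\ge\psi(t)-1)\ge e^{-\psi(t)}$ for large $t$. The law is therefore $\psi$-heavy.

Next, $\|v'\|\le\sqrt d/(QL)$ almost everywhere, $R$ is nondecreasing, and $L(\sigma)\ge(\sigma/s)L(s)$ for $\sigma\le s$ by concavity. Thus, for $\sigma\le s$,
$$R(\sigma)\|v(\sigma)-v(s)\|\le\int_0^sR\,\|v'\|\le\sqrt d\int_0^sL^{-2/3}\le3\sqrt d\,sL(s)^{-2/3}=:b(s).$$
On $\{E\le s\}$, the point $X$ therefore lies in the closed tube $T_s$ of radius $b(s)$ around $\mathbb Rv(s)$. By (2), $HD\le e^{-s}$ outside $T_s$.

Let $x\in T_s\cap u^\perp$, and write $x=av(s)+z$ with $\|z\|\le b(s)$. For large $s$, (10) gives $|a|\le b(s)L(s)^{1/3}$. Since $\|v(s)\|\le\sqrt d$, we get $\|x\|\le6d\,sL(s)^{-1/3}<s$. Consequently $HD(x)\le e^{-\|x\|}$ for all $x\in u^\perp$ of large norm. □

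#### 5.1.4 Proof of Theorem 2.4

We may assume that $g(t)\le e^{-t}$. Put $v_k=(k,k^2,\dots,k^d)$ and $\Pi_k=\operatorname{span}(v_k,v_{k+1})$. Let $r_1=1$ and $r_{k+1}\ge2r_k$. Further growth conditions are imposed below. Define
$$k(r)=k\ \text{ for } r\in[r_k,r_{k+1}),\qquad \xi(r)=r\,v_{k(r)},\qquad b_k=d\,k^dr_k.$$

*Step 1: geometry.* For $u\ne0$, $\langle u,v_k\rangle$ is a nonconstant polynomial in $k$. Hence
$$
|\langle u,\xi(r)\rangle|/r\to\infty\quad\text{as }r\to\infty. \tag{11}
$$
If $r<r_k$, then $\|\xi(r)\|\le b_k$. If $r_k\le r<r_{k+2}$, then $\xi(r)\in\Pi_k$. So
$$
\operatorname{dist}(\xi(r),\Pi_k)\le b_k\quad\text{for }r<r_{k+2}. \tag{12}
$$

Let $F$ be affine of dimension at most $d-2$. There are independent vectors $u,u'$ such that $T=(\langle u,\cdot\rangle,\langle u',\cdot\rangle)$ is constant on $F$. Put $p(k)=\langle u,v_k\rangle$ and $q(k)=\langle u',v_k\rangle$. The rational function $p/q$ is not constant, hence not periodic. Therefore
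$$\det(Tv_k,Tv_{k+1})=p(k)q(k+1)-p(k+1)q(k)$$
is a nonzero polynomial, and is bounded away from zero for large $k$.

Cramer's rule now gives $\|y\|\le Ck^{2d}\|Ty\|$ for $y\in\Pi_k$. Applying this to the point of $\Pi_k$ nearest to $x\in F$ gives
$$\|x\|\le C_Fk^{2d}\big(1+\operatorname{dist}(x,\Pi_k)\big).$$
Since $r_k\ge2^{k-1}$, it follows that, for large $k$,
$$
x\in F,\ \|x\|\ge r_k^2\quad\Longrightarrow\quad\operatorname{dist}(x,\Pi_k)\ge b_k+\sqrt{\|x\|}. \tag{13}
$$
From now on, for $x\in F$ of large norm, $k$ is defined by $r_k^2\le\|x\|<r_{k+1}^2$.

*Step 2: classes (a) and (b).* Given a random variable $R\ge1$, choose the $r_k$ recursively so that $\mathbb P(R\ge r_{k+2})\le g(r_{k+1}^2)/2$. Let $N$ be an independent symmetric vector with $\mathbb P(\|N\|\ge m)\le g(m^2)/2$ for large $m$. Put
$$X=\varepsilon\xi(R)+N.$$
Apply (2) to the open convex set $\{y:\operatorname{dist}(y,\Pi_k)<\operatorname{dist}(x,\Pi_k)\}$. By (12) and (13),
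$$HD(x)\le\mathbb P(R\ge r_{k+2})+\mathbb P\big(\|N\|\ge\sqrt{\|x\|}\big)\le g(\|x\|).$$

For (a), take $N=0$ and $R=Q(E)$, with $Q$ and $E$ as in Section 5.1.3. The law is $\psi$-heavy by (9) and (11).

For (b), take $\mathbb P(R>r)=r^{-\alpha}$. Let $N$ be the sum of two independent symmetric vectors, one with a smooth compactly supported density and the other with full support and a sufficiently thin tail. Then $X$ has a positive $C^\infty$ density.

Since $k(2r)\le k(r)+1$ and $k(r)\to\infty$, the function $k(\cdot)$ is slowly varying. So $|\langle u,\xi(r)\rangle|$ and $\|\xi(r)\|$ are eventually increasing and regularly varying of index one. By (A2), their values at $R$ have regularly varying tails of index $\alpha$. As $\xi(r)/\|\xi(r)\|\to e_d$, the vector $\varepsilon\xi(R)$ is MRV. Adding $N$, which has moments of all orders, preserves these properties.

*Step 3: class (c).* Choose the $r_k$ so that $r_{k+2}^{-\alpha/2}\le g(r_{k+1}^2)$, and put
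$$\varphi(y)=\max\Big\{1+\|y\|,\ \sup_{j\ge1}r_{j+2}\big(\operatorname{dist}(y,\Pi_j)-b_j\big)\Big\}.$$
This function is even and convex, and it is finite because $b_j\to\infty$. Let $X$ have density proportional to $\varphi^{-(d+\alpha)}$. From $\varphi(y)\ge1+\|y\|$ we obtain
$$\mathbb P(\|X\|\ge t)\le Ct^{-\alpha},\qquad \mathbb P(\varphi(X)\ge t)\le Ct^{-2\alpha/3}.$$
For $x\in F$ of large norm, (13) gives $\varphi(x)\ge r_{k+2}$. Applying (2) to $\{\varphi<\varphi(x)\}$ yields $HD(x)\le r_{k+2}^{-\alpha/2}\le g(\|x\|)$.

By (12), the $j$-th term in $\varphi(\xi(r))$ is positive only if $r_{j+2}\le r$. So $\varphi(\xi(r))\le r(1+\|\xi(r)\|)\le r^3$ for large $r$. By convexity, $\varphi\le r^3$ on the two balls of radius $1/2$ centred at $\pm\xi(r)/2$. For a fixed unit $u$ and large $r$, (11) places one of these balls in $\{\langle u,\cdot\rangle\ge r\}$. This gives the lower tail bound. □

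#### 5.1.5 Proofs of Theorem 2.7 and Corollary 2.8

For any projector $\pi$ onto $F$, the halfspace $\{\langle v,\pi\,\cdot\rangle\ge t\}$ contains $\{y\in F:\langle v,y\rangle\ge t\}$. This proves the first inequality in (7). It also gives $HD(y)\le\mathbb P(\|\pi X\|\ge\|y\|)$ on $F$, which proves the "if" part.

*Step 1: uniqueness and existence.* Suppose that $\pi X$ and $\pi'X$ both have a finite moment of order larger than $\beta$. Then so does $\langle u,X\rangle$ for $u=(\pi-\pi')^Tv\in F^\perp$, and (6) forces $u=0$. As $v\in F$ is arbitrary, $\pi=\pi'$.

Now assume rapid decay, and fix $\beta'>\beta$. Then (H1) holds with $\omega(r)=\beta'\log r+C$. For each $p>\beta'$, (H2) holds with $\tau(s)=C_pe^{s/p}$, so that $\kappa(r)=O(r^{\beta'/p})$.

By (5) and (6), the resulting projector $\pi_p$ gives $\pi_pX$ moments of all orders below $p\alpha/\beta'$. By uniqueness, $\pi_p$ does not depend on $p$ once $p$ is large. Call this projector $\pi$. Then $\pi X$ has moments of all orders.

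*Step 2: location of the normals.* Put $w_*=\pi^Tv$ and fix $0<\delta<1/\beta'$. For small $\eta>0$ we have $\mathbb P(\langle-w_*,X\rangle\ge\eta^{-\delta})\le\eta$. Apply Lemma 5.3 with $w'=-w_*$ and with $r$ defined by $e^{-\omega(r)}=2\eta$. For all small $\eta$, all $0<t\le\eta^{-\delta}$ and all $w\in v+F^\perp$, it gives
$$
\mathbb P(\langle w,X\rangle\ge t)<\eta\quad\Longrightarrow\quad\|w-w_*\|\le C\eta^{1/\beta'-\delta}. \tag{14}
$$

*Step 3: the upper bound.* Choose $\alpha'<\alpha$, $\beta'>\beta$ and $\delta>0$ with $\alpha'(1/\beta'-\delta)>\theta$. For large $t$, rapid decay allows us to take $\eta$ with
$$(d+1)\Delta_v(t)<\eta\le t^{-1/\delta}.$$
Lemma 5.2 provides a vector $w$ to which (14) applies. Since $w-w_*\in F^\perp$ and $\theta<1$,
$$\mathbb P(\langle w_*,X\rangle\ge t+1)\le\eta+\mathbb P\big(\|Z\|\ge C^{-1}\eta^{\delta-1/\beta'}\big)\le\Big(\frac\eta{d+1}\Big)^\theta$$
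once $t$ is large, uniformly over these $\eta$. Letting $\eta\downarrow(d+1)\Delta_v(t)$ proves (7).

For the corollary, the lower bound is (1). If $0<c<\lambda(x)$, then $\Delta_x(t)\le e^{-ct}$ for large $t$. By (7), $\mathbb Ee^{a\langle w_*,X\rangle}<\infty$ for $0<a<c\alpha/\beta$. Since $\langle w_*,x\rangle=1$, we get $\mu(x)\ge c\alpha/\beta$. □

#### 5.1.6 Proof of Theorem 2.10

The assumptions make $\psi$ continuous, and give $\psi(Kt)\le\sqrt K\,\psi(t)$ for $K\ge1$.

*(i) implies (ii).* Theorem 2.5 applies with $\omega=\psi+C$ and $\tau(s)=C(1+s)$, and then $\kappa\le C\psi$. If $\mathbb E\|X\|^\alpha<\infty$, then (5) and (8) give, for some $K\ge1$ and all large $r$,
$$e^{-\sqrt K\psi(\psi(r))}\le e^{-\psi(K\psi(r))}\le(d+1)\,\mathbb P(\|X\|\ge r)\le Cr^{-\alpha}.$$
This is (ii).

*(ii) implies (i).* Fix $a>0$ with $\psi(\psi(t))\ge a\log t$ for large $t$. Since $\psi(t)\le t$ eventually, also $\psi(t)\ge a\log t$ for large $t$. Take a real variable $Z$ with $|Z|\ge1$ and, for large $r$,
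$$\mathbb P(Z\ge r)=r^{-a/2},\qquad\mathbb P(Z\le-r)=e^{-\psi(r)/2}.$$
Let $U$ be independent and uniform on $S^{d-2}$, and put $X=(Z,2\psi(|Z|)U)$. This vector has a finite moment of positive order.

Unless $Z<-r$, the point $X$ lies in the convex set $\{(z,y):\|y\|\le2\psi(r)(2+z/r)\}$. By (2), $HD((0,y))\le e^{-\psi(r)/2}$ when $r$ is large and $\|y\|>4\psi(r)$. So the depth decays exponentially on $\{z=0\}$.

It remains to bound $\mathbb P(\langle u,X\rangle\ge t)$ from below for large $t$.

- If $u_1>0$, it is at least $\frac12(t/u_1)^{-a/2}$.
- If $u_1<0$, it is at least $\frac12e^{-\psi(t/|u_1|)/2}$, where $\psi(t/|u_1|)\sim\psi(t)$.
- If $u_1=0$, choose $r$ with $\psi(r)=t$. The probability is at least $\mathbb P(\langle u,(0,U)\rangle\ge\frac12)\,r^{-a/2}\ge ce^{-\psi(t)/2}$.

Each bound eventually exceeds $e^{-\psi(t)}$. □

### 5.2 Proofs of sample versions

#### 5.2.1 Proof of Proposition 3.1

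For each large integer $m$, choose a closed halfspace $H_m\ni mx$ with $\mathbb P(H_m)\le2e^{-m^2}<1/2$. By symmetry $0\notin H_m$, so $tx\in H_m$ for all $t\ge m$.

By (A3), the event $\{\sup_n\mathbb P_n(H_m)>e^{-m^2/2}\}$ has probability at most $2e^{-m^2/2}$. The Borel–Cantelli lemma shows that, almost surely,
$$\sup_nHD(tx,\mathbb P_n)\le e^{-(t-1)^2/2}\quad\text{for all large }t. \qquad\square$$

#### 5.2.2 Proof of Theorem 3.2

Every halfspace containing $t_nx$ has probability at least $\gamma_n$. By (A4), almost surely $\mathbb P(\widehat H_n)<2\gamma_n$ for large $n$.

By (H1), every halfspace containing $F$ has probability at least $e^{-\omega(1)}$. Lemma 5.1 with $G=F$ therefore gives a point $t_*x$ of positive depth. For large $n$ we have $t_*<t_n$ and $t_*x\notin\widehat H_n$. The inner normal of $\widehat H_n$ then has a positive inner product with $x$, so it can be normalised to $\widehat w_n\in x+F^\perp$.

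Rapid decay gives $t_n\le(2\gamma_n)^{-\delta}$ eventually. Hence (14), with $\eta=2\gamma_n$, yields $\|\widehat w_n-w_*\|\le C\gamma_n^{1/\beta'-\delta}$. Finally let $\beta'\downarrow\beta$ and $\delta\downarrow0$. □

### 5.3 Proof of Corollary 4.1

(i) If $J=\{i\}$, the depth at a large positive or negative point is the corresponding tail probability of $X^{(i)}$, and the claim is immediate.

Otherwise put $Z=X^{J\setminus\{i\}}$. Every halfspace $\{\langle u,z\rangle\ge r\}$ with $\|u\|=1$ contains one of the points $\pm\sqrt d\,re_j$. The heavy axes of $Z$ therefore give the lower bound in (6), and the moment assumption gives the upper bound. Apply Theorem 2.7 to $X^J$ with $F=\mathbb Re_i$.

(ii) If $X$ has a light axis, take a minimal set $J$ for which $X^J$ has one, and apply (i). Conversely, suppose that $\langle w,X\rangle$ has moments of all orders and $w_i\ne0$. Then $HD(te_i)\le\mathbb P(|\langle w,X\rangle|\ge|tw_i|)$, so axis $i$ is light. □

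## 6 Conclusion

A light marginal always produces a light depth along some ray. The reverse implication depends on whether the minimal halfspaces settle on a direction. On hyperplanes, this is governed by the logarithmic integral. On smaller subspaces, including lines in dimension three or more, they can keep turning while every marginal is heavy.

Uniformly polynomial transversal tails stop this turning, and they can be checked with depth plots of sub-vectors. The depth then identifies the light marginal and determines its exponential rate up to the optimal factor $\beta/\alpha$. All these statements are asymptotic, and the finite-sample calibration of the procedure in Section 4 is not addressed here.

## Appendix: Quoted results

**(A1) Depth regions and centerpoints** (Rado, 1946; Rousseeuw and Ruts, 1999). For every Borel probability measure on $\mathbb R^d$ and every $\gamma>0$, the set $\{HD\ge\gamma\}$ is compact and convex. It is nonempty for $\gamma\le1/(d+1)$.

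**(A2) Regular variation** (Bingham et al., 1987, Theorem 1.5.12). If $f$ is locally bounded, eventually increasing and regularly varying of index one, then its generalised inverse is regularly varying of index one.

In this paper, a tail has index $\alpha$ if it is regularly varying with exponent $-\alpha$. A vector $X$ is MRV of index $\alpha$ if $\|X\|$ has such a tail and the law of $X/\|X\|$ given $\|X\|>t$ converges weakly as $t\to\infty$.

**(A3) Doob's maximal inequality.** For a Borel set $H$, the sequence $\mathbb P_n(H)$ is a nonnegative reverse martingale. Hence, for $a>0$, the event $\{\sup_n\mathbb P_n(H)>a\}$ has probability at most $\mathbb P(H)/a$.

**(A4) Ratio convergence** (Alexander, 1987, Theorem 5.1, using that the capacity function is at most $1/t$). If $n\gamma_n/\log n\to\infty$, then almost surely
$$\sup\Big\{\Big|\frac{\mathbb P_n(H)}{\mathbb P(H)}-1\Big|:\ H\text{ a closed halfspace},\ \mathbb P(H)\ge\gamma_n\Big\}\to0 .$$
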